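# Mixing Analysis of Gibbs-Type Samplers for Information-Theoretic Metric Learning with Application to Down-Closed Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman iteration of Information-Theoretic Metric Learning (ITML) maximizes a dual function one multiplier at a time. Replacing each maximization by a random draw gives a Gibbs sampler for a distribution over metrics at inverse temperature $\beta$. For every $\beta\ge2$, we prove that a weighted form of this sampler, run from an explicit random start, reaches total variation distance $\varepsilon$ after an expected $O((1+\gamma)m\log(\beta(1+\gamma)m/\varepsilon))$ rank-one updates. Here $m$ is the number of constraints and $\gamma$ is the slack parameter. The bound does not depend on the data or their dimension.

At $\beta=0$ the target is uniform on a down-closed convex body. We give a walk that samples every such body in $\mathbb R_+^m$ in $\lceil2m\log(m/\varepsilon)\rceil$ steps, each using one exact coordinate line search and one boundary normal. In real arithmetic, this yields nearly linear-time sampling of packing polytopes with bounded row and column sparsity, and nearly quadratic-time sampling of linear extensions of sparse partial orders.

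## 1 Introduction

A Mahalanobis metric is usually learned from a limited number of comparisons, and many metrics may fit them almost equally well. One would therefore like to sample plausible metrics as well as to compute a best one.

ITML, introduced by Davis et al. [8], starts from an $n\times n$ matrix $A_0\succ0$, nonzero difference vectors $v_1,\dots,v_m\in\mathbb R^n$, targets $\xi_i^0>0$, signs $\delta_i\in\{\pm1\}$ and a parameter $\gamma>0$. With $D_{ld}(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-\dim A$, it solves

$$\begin{aligned}\text{minimize}\quad&D_{ld}(A,A_0)+\gamma D_{ld}(\operatorname{diag}\xi,\operatorname{diag}\xi^0)\\ \text{subject to}\quad&\delta_i(v_i^TAv_i-\xi_i)\le0,\qquad i=1,\dots,m,\end{aligned}\tag{1}$$

by Bregman's method [3]. Choi, Min and Lee [5] studied the well-posedness, duality and convergence of this method. They also corrected the printed step, which should contain the factor $\gamma/(1+\gamma)$.

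In suitable coordinates, the corrected step moves one variable to the fraction $\gamma/(1+\gamma)$ of its largest admissible value. This fraction is the mode of a Beta distribution, and ITML is the zero-temperature limit of a Gibbs sampler with truncated Beta conditionals. We ask whether such a sampler can mix at a rate independent of the data, and prove two results.

* **For $\beta\ge2$** (Theorem 3). A constraint is visited more often when the corrected ITML step would shrink its squared distance by a factor above four, and the draw is tilted to compensate. Relative entropy then decays at rate $1/(20(1+\gamma))$, with about $m$ updates per unit time at equilibrium. For $\gamma\ge1$, this rate has the best possible order for this sampler when equality constraints are allowed.
* **For $\beta=0$** (Theorem 4). The extra visits are replaced by a visit to the boundary. The resulting walk contracts relative entropy by the sharp factor $1-1/m$ per step, on every down-closed convex body. It needs no rounding and no warm start.

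The range $0<\beta<2$ is not treated.

The closest earlier result is that of Ascolani, Lavenant and Zanella [1]. For smooth, strongly convex potentials, they prove that the Gibbs sampler contracts entropy at a rate given by a coordinatewise condition number. We borrow their idea of treating the coordinates of the Knothe map one at a time. Their condition number is infinite here, and Section 4.1 shows that the unweighted entropy inequality fails for ITML. Compensating a state-dependent choice of coordinate by a tilted draw is due to Zanella and Roberts [18].

For general convex bodies and polytopes, the mixing bounds known to us are at least quadratic in the dimension. Examples are hit-and-run [15], Dikin walks [13] and coordinate hit-and-run [14, 16]. Weighted Poincaré inequalities in gradient form, covering down-closed bodies, appear in [6, 11]. Our use of the Knothe map on the boundary follows Gromov's proof of the isoperimetric inequality [9]. Changing the active variable at a collision recalls event-chain Monte Carlo [2], and the factor $1-1/m$ parallels the down-up walk on matroids [7].

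Section 2 defines the sampler and recalls the Knothe map. Section 3 contains the analysis. Section 4 gives examples and applications, and Section 5 concludes.

## 2 Bregman Iteration and Gibbs Sampling

We also allow any constraint in (1) to be an equality. Let $\lambda_i$ be the multipliers, and put $x_i^0=\gamma/\xi_i^0$ and $x_i=x_i^0-\delta_i\lambda_i$. Minimizing the Lagrangian gives $\xi_i=\gamma/x_i$ and $A=M(x)^{-1}$, where

$$M(x)=A_0^{-1}+\sum_i(x_i^0-x_i)v_iv_i^T .$$

Up to a constant, the dual function is

$$g(x)=\log\det M(x)+\gamma\sum_i\log x_i .$$

Let $J_i=(0,x_i^0)$ if $\delta_i=1$, let $J_i=(x_i^0,\infty)$ if $\delta_i=-1$, and let $J_i=(0,\infty)$ for an equality. Write $\ell_i=\inf J_i$. Our target is

$$\pi(dx)\propto e^{\beta g(x)}dx\quad\text{on}\quad\Omega=\{x\in J_1\times\dots\times J_m:\ M(x)\succ0\}.\tag{2}$$

When $2\beta$ is an integer, (2) is a posterior under a flat prior on $\Omega$. The observations are $2\beta$ centered Gaussian vectors with covariance $M(x)^{-1}$, and independent Gamma variables $\zeta_i$ with shape $\beta\gamma$ and mean $\gamma/x_i$. If the empirical second moment $B$ satisfies $v_i^TBv_i=\zeta_i$ for all $i$, the likelihood is proportional to $e^{\beta g}$.

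Define

$$p_i(x)=v_i^TM(x)^{-1}v_i,\qquad L_i=x_i+1/p_i(x).$$

By the rank-one determinant formula, replacing $x_i$ by $y$ keeps $M$ positive definite exactly when $y<L_i$, and the determinant is proportional to $L_i-y$. So $L_i$ depends only on the other coordinates $x_{-i}$. The conditional density of $x_i$ is proportional to

$$y^{\beta\gamma}(L_i-y)^\beta\quad\text{on the fiber }J_i\cap(0,L_i).\tag{3}$$

We write $\mathbb E$ for expectation under $\pi$ and $\mathbb E_i$ for expectation under (3).

The mode $x_i^+$ of (3) is the point of $\overline{J_i}$ nearest to $\gamma L_i/(1+\gamma)$. For an inequality constraint this reads

$$x_i^+=x_i+\delta_i\alpha,\qquad\alpha=\min\Big(\lambda_i,\ \frac{\delta_i\gamma}{1+\gamma}\Big(\frac1{p_i}-\frac1{\xi_i}\Big)\Big),$$

which is the corrected ITML step of [5]. That step divides $p_i$ by the factor $r_i$ below. We put

$$r_i=\frac{L_i-x_i^+}{L_i-x_i},\qquad w_i=\max\Big(1,\frac{r_i}4\Big),\qquad W=\sum_iw_i,\qquad P_if=\frac{\mathbb E_i[w_if]}{\mathbb E_iw_i}.$$

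> **Weighted Gibbs ITML.** Repeat the following, and return the state occupied at time $t$.
> 1. Advance a simulated clock by an exponential variable of rate $W(x)$.
> 2. Pick $i$ with probability $w_i(x)/W(x)$.
> 3. Redraw $x_i$ from the density proportional to $w_i$ times (3).

The density in step 3 consists of at most two truncated Beta pieces. Apart from this scalar draw, updating $M^{-1}$ and all $p_j$ takes $O(n^2+mn)$ operations. The *plain* sampler is obtained by setting every $w_i$ to one.

For $\mu=f\pi$, let $H(\mu|\pi)=\mathbb E[f\log f]$. Call a probability density $f$ *regular* if it is bounded away from $0$ and $\infty$. We recall the Knothe map [12], with a construction that also defines it on the boundary.

**Lemma 1.** *Let $\pi$ have a positive log-concave density on a bounded open convex set $\Omega\subset\mathbb R^m$, and let $f$ be regular. There is a Borel map $T:\mathbb R^m\to\overline\Omega$ with $T(\Omega)\subset\Omega$ such that:*

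1. *$T_i$ depends only on $x_1,\dots,x_i$, is nondecreasing in $x_i$, and is locally absolutely continuous in $x_i$ inside $\Omega$.*
2. *$f(x)\pi(x)=\pi(T(x))\prod_i\partial_iT_i(x)$ for almost every $x\in\Omega$.*

*Proof.* Let $\mu=f\pi$, and let $\Omega_i$ be the projection of $\Omega$ on the first $i$ coordinates. If $x_{<i}\in\Omega_{i-1}$, define $T_i(x_{<i},\cdot)$ as the distribution function of $\mu(\cdot\,|x_{<i})$ followed by the quantile function of $\pi(\cdot\,|T_{<i})$. Here the quantiles $0$ and $1$ are the endpoints of the support. Otherwise, let $T_i$ be the least $s$ with $(T_{<i},s)\in\overline{\Omega_i}$.

The marginal densities of $\pi$ are log-concave, so they are continuous and positive on $\Omega_i$. Hence the quantile functions are $C^1$ on $(0,1)$. This gives property 1, and

$$\partial_iT_i=\frac{\mu(x_i|x_{<i})}{\pi(T_i|T_{<i})}\quad\text{almost everywhere.}$$

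Multiplying over $i$ gives property 2. □

We use Pinsker's inequality $\|\mu-\pi\|_{TV}\le\sqrt{H(\mu|\pi)/2}$. We also use the variational inequality, valid for any probability average $P$ and $f\ge0$:

$$P(f\phi)\le P\Big(f\log\frac f{Pf}\Big)+(Pf)\log P(e^\phi).\tag{4}$$

It suffices to prove entropy contraction for regular densities. Indeed, the normalizations of $\min(f,j)+1/j$ converge to $f$ in $L^1$ and in entropy, and relative entropy is lower semicontinuous.

## 3 Mathematical analysis of the samplers

We assume $\beta\ge2$ in Sections 3.1–3.3, and set $\kappa=20(1+\gamma)$.

### 3.1 Well-posedness of the sampler

Since $\ell\le x^0$, we have $M(\ell)\succ0$. Put $c_i=\min(\sup J_i-\ell_i,\ 1/p_i(\ell))$, and let $\mu_*$ be uniform on $\prod_i(\ell_i,\ell_i+c_i/(2m))$.

**Lemma 2.** *The set $\Omega$ is nonempty, bounded, open and convex, $\pi$ is log-concave, and*

$$H(\mu_*|\pi)\le H_*:=\beta(1+\gamma)m\log(2em).$$

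*Proof.* Openness, convexity and log-concavity hold because $M$ is affine and $\log\det$ is concave. For $x\in\Omega$ we have $0\prec M(x)\preceq M(\ell)-(x_i-\ell_i)v_iv_i^T$. Hence $\Omega\subset\prod_i(\ell_i,\ell_i+c_i)$, and

$$\int_\Omega e^{\beta g}\le(\det M(\ell))^\beta\prod_ic_i(\ell_i+c_i)^{\beta\gamma}.$$

On the box carrying $\mu_*$, the positive semidefinite matrix $M(\ell)^{-1/2}(M(\ell)-M(x))M(\ell)^{-1/2}$ has trace at most $1/2$. So $x\in\Omega$ and $\det M(x)\ge\frac12\det M(\ell)$. Also $(\ell_i+c_i)/x_i\le c_i/(x_i-\ell_i)$, and the logarithm of the last ratio has mean $\log(2em)$ under $\mu_*$. Therefore

$$H(\mu_*|\pi)\le m\log(2m)+\beta\log2+\beta\gamma m\log(2em)\le H_*.\qquad\square$$

**Lemma 3.** *On every fiber and for $0<a\le1/4$,*

$$\mathbb E_i[w_i\mathbf 1_{r_i>1/a}]\le\frac{(2\sqrt e\,a)^\beta}{2\beta}.$$

*In particular, $\mathbb E_i[w_i\mathbf 1_{w_i>1}]\le(5/6)^\beta/(2\beta)$ and $P_i\mathbf 1_{w_i>3}\le e^{-\beta}$.*

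*Proof.* Drop the index, write $y$ for $x_i$, and let $z=1/r=(L-y)/(L-x^+)$. We may assume that the fiber contains a point with $z<a$. Then $x^+$ is not its upper endpoint, so $x^+\ge\gamma(L-x^+)$. Moreover, the fiber contains every $z\in[a,1)$.

The density of $z$ is proportional to $(ze^{-z})^\beta\chi(z)$, where $\chi=y^{\beta\gamma}e^{\beta z}$. For $z<1$ we have $y>x^+$, so

$$(\log\chi)'=\beta\big(1-\gamma(L-x^+)/y\big)\ge0.$$

Since $w=1/(4z)$ for $z<a$, the expectation is at most

$$\frac{\chi(1/2)\int_0^a\frac14z^{\beta-1}dz}{\chi(1/2)\int_{1/2}^1(ze^{-z})^\beta dz}\le\frac{(2\sqrt e\,a)^\beta}{2\beta}.$$

For the last two claims take $a=1/4$ and $a=1/12$, and use $\mathbb E_iw_i\ge1$. □

**Theorem 1.** *From $\pi$-almost every start, weighted Gibbs ITML almost surely makes finitely many updates in finite time. It is reversible for $\pi$, with generator $\mathcal Lf=\sum_iw_i(P_if-f)$.*

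*Proof.* Each measure $\pi(dx)w_i(x)P_i(x,dx')$ is symmetric in $x$ and $x'$. So the chain of successive states is reversible for $W\pi$, whose mass is at most $5m/4$ by Lemma 3. By Poincaré recurrence, this chain almost surely visits some set $\{W\le C\}$ infinitely often. The holding times therefore have infinite sum. The same symmetry is detailed balance for the continuous-time process. □

### 3.2 Entropy inequality

In the next two lemmas we fix $i$ and a fiber $I=J\cap(0,L)$. We drop the index and write $y$ for $x_i$, so that $p=1/(L-y)$. There are two cases.

* **Case A:** $\ell\le\gamma L/(1+\gamma)$. Put $o=0$, $k=1+\beta\gamma$ and $\Lambda=\beta yp$.
* **Case B:** $\ell>\gamma L/(1+\gamma)$. Put $o=\ell$, $k=1$ and $\Lambda=\beta(y-\ell)(p-\gamma/y)$.

In both cases $\Lambda$ is smooth and positive on $(o,L)$. It tends to $0$ at $o$ and to $\infty$ at $L$. Substitute $y=o+e^s$, and use dots for derivatives in $s$. By (3), the conditional density $\varrho$ of $s$ satisfies

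$$\dot\varrho/\varrho=k-\Lambda.\tag{5}$$

Let $q=(y-o)p$. Then $\dot r/r=\dot p/p=q$.

**Lemma 4.** *On $I$ we have $\dot\Lambda\le5(1+\gamma)w\Lambda$. Wherever $r>4$, we also have $\Lambda\ge4k$ and $\Lambda\ge3q/2$.*

*Proof.* In Case A, $x^+\le\gamma L/(1+\gamma)$, so

$$\dot\Lambda/\Lambda=1+q=Lp\le(1+\gamma)r\le4(1+\gamma)w.$$

If $r>4$, then $y>x^+$, which forces $x^+=\gamma L/(1+\gamma)$. Hence $1+q=(1+\gamma)r$, and $\Lambda=\beta q\ge3\beta+4\beta\gamma\ge4k$. Also $\Lambda\ge2q$.

In Case B, $x^+=\ell$ and $r=1+q$. Put $p^+=1/(L-\ell)=p/r$ and $\phi(y)=p-\gamma/y$. Since $\phi(\ell)>0$,

$$\phi(y)\ge\phi(y)-\phi(\ell)=(y-\ell)\Big(pp^++\frac\gamma{\ell y}\Big),\qquad\phi'(y)=p^2+\frac\gamma{y^2}\le r\Big(pp^++\frac\gamma{\ell y}\Big).$$

Thus $\dot\Lambda/\Lambda=1+(y-\ell)\phi'/\phi\le1+r\le5w$. If $r>4$, then $q>3$ and $\phi\ge p-p^+\ge3p/4$. Hence $\Lambda\ge3\beta q/4\ge3q/2>4$. □

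The next lemma is the main estimate. Its exponent varies along the fiber, which accommodates the unbounded curvature at $L$.

**Lemma 5.** *Let $\tau:I\to J$ be bounded, nondecreasing and locally absolutely continuous, and set*

$$G(y)=\log\tau'(y)+\beta\gamma\log\frac{\tau(y)}y-\beta p\,(\tau(y)-y).$$

*Then $P_i\big(e^{G/(\kappa w)}\big)\le1$.*

*Proof.* Write $\tau(y)=o+e^{s+h(s)}$, so that $\tau'=e^h(1+\dot h)$. Define

$$\theta(s)=\frac1{\kappa w},\qquad\Phi(s,\eta)=k\eta-\Lambda(s)(e^\eta-1),\qquad\Psi(s)=\int_0^{h(s)}e^{\theta(s)\Phi(s,\eta)}d\eta.$$

We have $G\le\log(1+\dot h)+\Phi(s,h)$. This is an equality in Case A. In Case B it follows from $\log(\tau/y)\le(\tau-y)/y$.

**Step I: comparison with a derivative.** Since $0<\theta\le1$ and $\dot h\ge-1$, we have $(1+\dot h)^\theta\le1+\theta\dot h$. Hence

$$\frac{e^{\theta G}-1}\theta\le\dot h\,e^{\theta\Phi(s,h)}+\int_0^h(k-\Lambda e^\eta)e^{\theta\Phi}d\eta.$$

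The function $\Psi$ is locally absolutely continuous. By (5), almost everywhere,

$$\frac1\varrho\frac d{ds}(\varrho\Psi)=\dot h\,e^{\theta\Phi(s,h)}+\int_0^h\big[k-\Lambda+\dot\theta\Phi-\theta\dot\Lambda(e^\eta-1)\big]e^{\theta\Phi}d\eta.$$

Subtracting gives

$$\frac{e^{\theta G}-1}\theta\le\frac1\varrho\frac d{ds}(\varrho\Psi)-\Gamma,\qquad\Gamma=\int_0^h\big[(\Lambda-\theta\dot\Lambda)(e^\eta-1)+\dot\theta\Phi\big]e^{\theta\Phi}d\eta.\tag{6}$$

**Step II: $\Gamma\ge0$.** By Lemma 4, $\Lambda-\theta\dot\Lambda\ge3\Lambda/4$. Where $r<4$, we have $\dot\theta=0$, so the integrand has the sign of $\eta$ and $\Gamma\ge0$.

Where $r>4$, we have $\dot\theta=-q\theta$ and $\Lambda\ge4k$. Then $\Phi\le0$ for $\eta\ge0$, which settles the case $h\ge0$. For $h<0$,

$$\Gamma\ge\int_h^0\Big[\tfrac34\Lambda(1-e^\eta)+q\theta\Phi\Big]e^{\theta\Phi}d\eta.$$

As a function of $\eta$, $\Phi$ is concave, vanishes at $0$, is positive at $-3$, and tends to $-\infty$ as $\eta\to-\infty$. So it has a zero $\eta_0<-3$, and the integrand is nonnegative on $[\eta_0,0]$.

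Suppose that $h<\eta_0$. Concavity gives $\Phi\ge(\eta-\eta_0)\partial_\eta\Phi$. Integrating by parts,

$$\int_h^{\eta_0}\theta\Phi e^{\theta\Phi}d\eta\ge(\eta_0-h)e^{\theta\Phi(s,h)}-\int_h^{\eta_0}e^{\theta\Phi}d\eta\ge-\int_h^{\eta_0}e^{\theta\Phi}d\eta.$$

By Lemma 4, $\frac34(1-e^{-3})\Lambda>\frac23\Lambda\ge q$. So the interval $[h,\eta_0]$ also contributes a nonnegative amount.

**Step III: the endpoints.** We first show that $\limsup\varrho\Psi\le0$ at the upper end of $I$.

* If this end is $\sup J<L$, then $\varrho,\Lambda,\theta$ have finite limits. Also $\limsup h\le0$, because $\tau$ takes values in $J$.
* If this end is $L$, then $\varrho\to0$ and $\Lambda\to\infty$. Eventually $\Psi\le\max(h,0)$, which is bounded.

Next we show that $\liminf\varrho\Psi\ge0$ at the lower end.

* If $\ell>o$, then $\varrho,\Lambda,\theta$ have finite limits, and $\liminf h\ge0$.
* If $\ell=o$, then $\varrho\to0$, $\Lambda\to0$, and eventually $\theta=1/\kappa$. So $\Psi\ge-e^{\theta\Lambda}/(\theta k)$ is bounded below.

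Integrate (6) against $\varrho$ over compact intervals that exhaust the fiber. Since $\mathbb E_iw<\infty$, monotone convergence gives $\mathbb E_i[we^{\theta G}]\le\mathbb E_iw$. □

Write $\mathcal E_i(f)=\mathbb E[w_if\log(f/P_if)]$.

**Theorem 2.** *For $\beta\ge2$ and every regular density $f$,*

$$\mathbb E[f\log f]\le20(1+\gamma)\sum_{i=1}^m\mathcal E_i(f).\tag{7}$$

*Proof.* Take $T$ from Lemma 1. Concavity of $\log\det$ gives

$$\log\det M(T(x))-\log\det M(x)\le-\sum_ip_i(x)(T_i-x_i).$$

Therefore $\log f\le\sum_iG_i$ almost everywhere, where

$$G_i=\log\partial_iT_i+\beta\gamma\log(T_i/x_i)-\beta p_i(T_i-x_i).$$

Lemma 5 applies to $T_i$ on each fiber in direction $i$, so $P_i(e^{G_i/(\kappa w_i)})\le1$. In particular, the positive part of $G_i$ is integrable.

Apply (4) with $P=P_i$ and $\phi=G_i/(\kappa w_i)$. Multiplying by $\mathbb E_iw_i$ and integrating gives $\mathbb E[fG_i]\le\kappa\mathcal E_i(f)$. Now sum over $i$. □

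### 3.3 Convergence of the Gibbs iteration

The rates $w_i$ are unbounded, so a bound on time does not by itself bound the work. We charge the extra updates to the loss of entropy.

**Lemma 6.** *For a regular density $f$, we have $\mathbb E[w_if]\le6+2\mathcal E_i(f)/\beta$.*

*Proof.* Apply (4) with $P=P_i$ and $\phi=\beta\mathbf 1_{w_i>3}$. By Lemma 3, $P_ie^\phi\le2$. Hence

$$\beta\,\mathbb E[w_if\mathbf 1_{w_i>3}]\le\mathcal E_i(f)+(\log2)\,\mathbb E[w_if].$$

Since $\beta\ge2$, it follows that $\mathbb E[w_if]\le3+\mathcal E_i(f)/\beta+\frac12\mathbb E[w_if]$. □

**Theorem 3.** *Let $\beta\ge2$. Let $\mu_t$ be the law of weighted Gibbs ITML at time $t$, and assume $H(\mu_0|\pi)<\infty$. Then*

$$H(\mu_t|\pi)\le\exp\Big(-\frac t{20(1+\gamma)}\Big)H(\mu_0|\pi),$$

*and the expected number of updates up to time $t$ is at most $6mt+2H(\mu_0|\pi)/\beta$.*

*In particular, let $0<\varepsilon<1$, $\mu_0=\mu_*$ and $t=\kappa\log(H_*/\varepsilon^2)$. Then $\|\mu_t-\pi\|_{TV}\le\varepsilon$, and the expected number of updates is*

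$$O\Big((1+\gamma)\,m\log\frac{\beta(1+\gamma)m}\varepsilon\Big),$$

*with an absolute implied constant.*

*Proof.* Suppose first that $\mu_0$ has a regular density. By reversibility, the density $f_t$ of $\mu_t$ keeps the same bounds and satisfies $\partial_tf_t=\mathcal Lf_t$. Since $|\mathcal Lf_t|\le2\|f_0\|_\infty W\in L^1(\pi)$, we may differentiate the entropy:

$$\frac d{dt}H(\mu_t|\pi)=\sum_i\mathbb E[w_i(P_if_t-f_t)\log f_t]\le-\sum_i\mathcal E_i(f_t).\tag{8}$$

The inequality uses the symmetry of $P_i$ under $w_i\pi$, and Jensen's inequality $P_i\log f_t\le\log P_if_t$. Theorem 2 now gives the exponential decay.

The expected number of updates is $\int_0^t\mathbb E[Wf_s]\,ds$. By Lemma 6 and (8), it is at most $6mt+2H(\mu_0|\pi)/\beta$.

General $\mu_0$ follow by the approximation in Section 2, with Fatou's lemma for the number of updates. The last assertion follows from Lemma 2 and Pinsker's inequality. □

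At low temperature, the weights can be dropped after a warm start.

**Corollary 1.** *Let $\beta\ge2$ and $d\mu_0/d\pi\le Q$. The law $\tilde\mu_t$ of the plain sampler satisfies*

$$\|\tilde\mu_t-\pi\|_{TV}\le\sqrt{\tfrac12e^{-t/\kappa}\log Q}+Qm(1+mt)(5/6)^\beta.$$

*Proof.* Put $b=(5/6)^\beta/4$. While all weights equal one, the two samplers can share their clocks. By Lemma 3, their draws can be coupled to differ with probability at most $b$.

Each successive state of the plain sampler has density at most $Q$. So it has a weight above one with probability at most $Qmb$. The expected number of updates is $mt$, so the coupling fails with probability at most $mtb+(1+mt)Qmb$. Now apply Theorem 3. □

### 3.4 Correction at infinite temperature

At $\beta=0$, the measure $\pi$ is uniform on $\Omega$. Since $M$ decreases in every coordinate, the set $K=\overline\Omega-\ell$ is *down-closed*: if $x\in K$ and $0\le x'\le x$, then $x'\in K$. This is the only special property we need.

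From now on, let $K\subset\mathbb R_+^m$ be any compact, convex, down-closed set with nonempty interior, and let $\pi$ be uniform on $K$. Let $N$ be the norm whose unit ball is $\{x:(|x_1|,\dots,|x_m|)\in K\}$. For $x$ in the interior of $K$, let $x^{(i)}$ be the boundary point reached by increasing $x_i$ as far as possible.

> **Up-down walk.** One step from $x$ consists of the following.
> 1. Pick $i$ uniformly, and move to $y=x^{(i)}$.
> 2. Pick $j$ with probability $y_j\,\partial_jN(y)$.
> 3. Replace $y_j$ by a uniform point of $(0,y_j)$.

The probabilities in step 2 are nonnegative by monotonicity of $N$, and they sum to one by Euler's identity.

For ITML this rule is explicit. If step 1 stops at the end of $J_i$, then $j=i$. Otherwise $M$ becomes singular with kernel spanned by $Av_i$, where $A$ is the metric before the move. The probability of $j$ is then proportional to $y_j(v_j^TAv_i)^2$.

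Let $\nu_i$ be the law of $x^{(i)}$ for $x\sim\pi$, and let $\nu=\frac1m\sum_i\nu_i$.

**Lemma 7.** *The norm $N$ is differentiable $\nu$-almost everywhere, and*

$$\nu_i(dy)=m\,y_i\,\partial_iN(y)\,\nu(dy).\tag{9}$$

*Steps 2 and 3 send $\nu$ to $\pi$.*

*Proof.* Consider the surface $\{y>0:N(y)=1\}$ with its area measure $dS$. Almost every point has a unique outer unit normal $\mathbf n$, and there $\nabla N=\mathbf n/(y\cdot\mathbf n)$. Such a point has the form $x^{(i)}$ exactly when $\mathbf n_i>0$.

Projection along $e_i$ has Jacobian $\mathbf n_i$, and the fiber below $y$ has length $y_i$. Hence

$$\nu_i(dy)=\frac{y_i\mathbf n_i\,dS}{\operatorname{vol}K},\qquad\nu(dy)=\frac{(y\cdot\mathbf n)\,dS}{m\operatorname{vol}K}.$$

This proves (9). If $y\sim\nu$, then by (9) the law of $y$ given $j$ is $\nu_j$. So $y_{-j}$ has the corresponding marginal law of $\pi$, and step 3 restores the uniform conditional law. □

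In particular, the walk is almost surely well defined from any absolutely continuous initial law.

**Theorem 4.** *Let $K\subset\mathbb R_+^m$ be compact, convex and down-closed, with nonempty interior. If one step of the up-down walk sends $\mu\ll\pi$ to $\mu'$, and $H(\mu|\pi)<\infty$, then*

$$H(\mu'|\pi)\le\Big(1-\frac1m\Big)H(\mu|\pi).$$

*Let $a_i=\max\{s:se_i\in K\}$, and start uniformly on $\prod_i(0,a_i/m)$. For $0<\varepsilon<1$, the total variation distance to $\pi$ is at most $\varepsilon$ after $\lceil2m\log(m/\varepsilon)\rceil$ steps.*

*Proof.* We may assume that $\mu=f\pi$ with $f$ regular. Let $\psi\nu$ be the law after step 1. Then $\psi$ is also bounded away from $0$ and $\infty$.

Take $T$ from Lemma 1. Since $\pi$ is uniform, $f=\prod_i\partial_iT_i$. Applying $\log u\le u-1$ with $u=\psi(x^{(i)})\partial_iT_i(x)/f(x)$ gives

$$f\log f\le\sum_i\Big[f\log\frac f{\psi(x^{(i)})}-f+\psi(x^{(i)})\,\partial_iT_i\Big].$$

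Take expectations. Since $\psi\nu$ is the average of the laws of $x^{(i)}$ under $\mu$,

$$H(\mu|\pi)\le mH(\mu|\pi)-mH(\psi\nu|\nu)-m+\sum_i\mathbb E[\psi(x^{(i)})\,\partial_iT_i].\tag{10}$$

The function $T_i$ is nonnegative and nondecreasing in $x_i$. So the mean of $\partial_iT_i$ over the fiber below $y=x^{(i)}$ is at most $T_i(y)/y_i$. By (9), the last sum in (10) is at most

$$\sum_i\int\psi(y)\frac{T_i(y)}{y_i}\,\nu_i(dy)=m\int\psi(y)\,\nabla N(y)\cdot T(y)\,\nu(dy).$$

Convexity and homogeneity of $N$ give $\nabla N(y)\cdot T(y)\le N(T(y))$, and $N(T(y))\le1$ because $T(y)\in K$. Hence the sum is at most $m$, and (10) becomes

$$H(\psi\nu|\nu)\le(1-1/m)H(\mu|\pi).$$

By Lemma 7 and the data-processing inequality, $H(\mu'|\pi)\le H(\psi\nu|\nu)$.

Finally, $\prod_i[0,a_i/m]\subset K\subset\prod_i[0,a_i]$, so the initial entropy is at most $m\log m$. After the stated number of steps it is at most $\varepsilon^2$, and Pinsker's inequality applies. □

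The factor $1-1/m$ cannot be improved. On the cube, a density $f(x_1)$ is sent to $(1-1/m)f+1/m$, and the ratio of the entropies tends to $1-1/m$ as $f$ concentrates.

Attaching independent random signs to the output gives the same mixing bound for every convex body that is symmetric under coordinate reflections.

## 4 Examples and applications

The running times below count exact real arithmetic operations and uniform random draws.

### 4.1 A one-dimensional metric

Take $n=1$, $m\ge2$, $v_i=1$, equality constraints and $\beta\ge2$, with $M(x)=1-\sum_ix_i$. Then $(x_1,\dots,x_m,M)$ is Dirichlet with parameters $(b,\dots,b,a)$, where $b=1+\beta\gamma$ and $a=1+\beta$.

**The factor $1+\gamma$ is needed.** Put $Z=(mb+a)(mb+a+1)$ and $\phi=x_1-x_2$. The Dirichlet moments give

$$\operatorname{Var}\phi=\frac{2b}Z,\qquad\mathbb EL_1^2=\frac{(a+b)(a+b+1)}Z\le\frac{5\beta^2(1+\gamma)^2}Z.$$

The variable $z=1/r_1$ is independent of $L_1$ and has law $(1+\gamma)\operatorname{Beta}(a,b)$. Its mean is within $1/\beta$ of one, and its variance is at most $(1+\beta)/\beta^2$. Together with Lemma 3, this gives $\mathbb E[w_1(z-1)^2]\le5/(2\beta)$. Since $x_1-x_1^+=L_1(1-z)/(1+\gamma)$,

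$$-\mathbb E[\phi\mathcal L\phi]=\sum_i\mathbb E[w_i(\phi-P_i\phi)^2]\le2\,\mathbb E[w_1(x_1-x_1^+)^2]\le\frac{25\beta}Z.$$

Entropy decay at rate $\rho$ implies $\rho\operatorname{Var}\phi\le-2\mathbb E[\phi\mathcal L\phi]$, by linearization at $f=1$. Hence $\rho\le25/\gamma$.

**The weights in (7) are needed.** Fix $\beta$ and $\gamma$, let $m\to\infty$, and let $\mu=f\pi$ be $\pi$ conditioned on $x_1>1/2$. Then $H(\mu|\pi)\ge cm$ for some $c>0$.

If all weights are replaced by one, only the term $i=1$ of (7) is nonzero. It equals $-\int\log\pi(x_1>1/2\,|\,x_{-1})\,d\mu$. Under $\mu$ we have $L_1-1/2\ge M$, so this conditional probability is at least a constant times $M^a$. The ratio $M/(1-x_1)$ is $\operatorname{Beta}(a,(m-1)b)$ and independent of $x_1$, while $-\int\log(1-x_1)\,d\mu=O(1)$. So the term is $O(\log m)$.

Approximating $f$ by regular densities shows that the unweighted inequality needs a constant of order at least $m/\log m$.

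### 4.2 Packing polytopes

**Corollary 2.** *Let $B$ be a nonnegative matrix with $m$ nonzero columns and at most $\Delta$ nonzero entries in each row and column. For $0<\varepsilon\le1/2$, the uniform law on $\{x\ge0:Bx\le\mathbf 1\}$ can be sampled within total variation distance $\varepsilon$ in $O(\Delta m\log(m/\varepsilon))$ operations.*

*Proof.* Maintain $Bx$. Scanning column $i$ finds $y=x^{(i)}$ and a tight row $k$. Almost surely $\nabla N(y)$ is this row, so $j$ is chosen with probability $B_{kj}y_j$. Updating $Bx$ uses only columns $i$ and $j$. Thus a step costs $O(\Delta)$, and initialization costs $O(\Delta m)$. Apply Theorem 4. □

Coordinate hit-and-run, which is the plain Gibbs sampler for the uniform law, does not satisfy Theorem 4. Let $m=2d\ge4$, and consider

$$K=\{(x,x')\in\mathbb R_+^{2d}:\ x_i+x_j'\le1\text{ for all }i,j\}.$$

The function $F=\max_ix_i$ has law $\operatorname{Beta}(d,d+1)$, so $\operatorname{Var}F\ge1/(18d)$. The sum of its expected conditional variances is at most the mean squared gap between the two largest $x_i$, which is at most $2/d^2$. So the spectral gap of coordinate hit-and-run on $K$ is at most $72/m^2$.

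### 4.3 Linear extensions

**Corollary 3.** *Let a partial order on $m$ elements be generated by a given acyclic digraph with $E$ arcs. For $0<\varepsilon\le1/2$, a linear extension can be sampled within total variation distance $\varepsilon$ of uniform in $O(m(m+E)\log(m/\varepsilon))$ operations.*

*Proof.* The chain polytope consists of the vectors $x\ge0$ whose sum along every chain is at most one. It is down-closed, and $N(x)$ is the largest weight of a directed path.

Dynamic programming finds a heaviest path through $i$ in $O(m+E)$ operations. Step 1 raises $x_i$ until this path has weight one. Step 2 picks a vertex $j$ of the path with probability $y_j$. So Theorem 4 gives an almost uniform point in the stated time.

Let $u_i$ be the largest weight of a chain with top element $i$. By Stanley [17, Theorem 3.2], the map $x\mapsto u$ is a piecewise linear bijection onto the order polytope. It preserves volume, since each piece is triangular with unit diagonal. The order polytope is divided into simplices of equal volume, one for each linear extension. Sorting the $u_i$ therefore gives the required sample. □

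The best bound for general partial orders known to us is $O(m^3\log(m/\varepsilon))$, due to Bubley and Dyer [4]. Corollary 3 is never worse than this, and it saves a factor of $m$ when $E=O(m)$. For orders of height two and bounded degree, nearly linear time was already achieved by Huber [10].

## 5 Conclusion

The corrected ITML step is the mode of a truncated Beta law. For $\beta\ge2$, drawing from a weighted form of this law samples the associated distribution over metrics in a number of updates that is nearly linear in $(1+\gamma)m$, whatever the data. At $\beta=0$, the same transport argument gives a walk with entropy contraction $1-1/m$ on every down-closed convex body. We leave open the range $0<\beta<2$, and the mixing time of the plain ITML sampler from a cold start.
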